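# Confounding Costs a Factor of Two: Minimax Data Fusion for Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small randomized controlled trial (RCT) can be adjusted with predictions from a confounded observational study (OBS) without incurring bias. Existing theory shows that this does little harm, but it promises a gain only when the confounding is small, structured, or otherwise benign. We prove a guarantee that holds under every confounding mechanism, and we show that it cannot be improved. We assume that the two sources share the law of each potential outcome given the covariates. In a 1:1 trial, matching each participant to two OBS records, whatever their treatments, gives an exactly unbiased estimator of the average treatment effect (ATE). Its variance is at most twice the semiparametric efficiency bound, up to an explicit lower-order term. No estimator or design can guarantee a smaller factor, even with an infinite OBS. With one match the optimal factor is three, and with none it is infinite. For general randomization and a given OBS law, we find the exact asymptotic minimax risk for the ATE and, locally, for sieve models of the conditional ATE (CATE).

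## 1 Introduction

Covariate adjustment can make a trial much more precise, but the efficiency bound $V^\star$ is reached only by learning the outcome regression. A small trial with rich covariates cannot do this (Robins and Ritov, 1997). A large OBS can learn a regression, but under confounding it learns the wrong one.

Jung and Yang (2026) combine the two sources in an estimator, AIPWF, that remains unbiased however the OBS is confounded. Their theory expresses its gain through covariances that may be zero. In their experiments, however, the gain persists as the confounding grows. This raises a question: **how much precision can an OBS be guaranteed to supply when its confounding is chosen by an adversary?**

The answer comes from one fact. In a 1:1 trial, half of the participants are assigned the treatment that they would have received outside the trial. At each covariate value, the trial law therefore contains the OBS law as a mixture component of weight one half. Confounding can distort the mean of this component only by the size of the residual noise, and the efficiency bound already pays for that noise. Our contributions are:

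1. **Sharp universal constants.** With $k$ matched OBS records per participant, the best factor over $V^\star$ that can be guaranteed is $\infty$ for $k=0$, $3$ for $k=1$, and $2$ for every $k\ge2$. The lower bounds cover biased estimators and adaptive designs (Sec. 3.1).
2. **The exact minimax risk for the ATE.** For a given OBS law, it is determined by a residual variance of the OBS and by the probability that randomization overrides the observational treatment (Sec. 3.2).
3. **A regression estimator.** It has the same factor relative to any convex class, pays for the complexity of the class with the OBS sample size, and stays safe if the populations differ (Sec. 3.3).
4. **The exact local minimax risk for sieve CATE models** (Sec. 4).

Section 2 gives the setting. All proofs are in Appendix A.

### 1.1 Related Work

**Limits of fusion.** Chen et al. (2021) and Cui et al. (2026) quantify borrowing in terms of the bias of the OBS contrast. Wu et al. (2025) show that a confounded OBS from the same population leaves $V^\star$ unchanged. Our results agree with theirs: the OBS does not lower $V^\star$, but it determines how closely $V^\star$ can be approached uniformly.

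**ATE fusion.** Adjustment by external predictions is developed by Aronow and Middleton (2013), Schuler et al. (2022), Gagnon-Bartsch et al. (2023), and Jung and Yang (2026). Our estimators belong to this family. In particular, Gagnon-Bartsch et al. already subtract predictions trained without treatment labels, and our regression criterion adapts that of Rubin and van der Laan (2008). To our knowledge, no earlier result bounds the variance by a universal multiple of $V^\star$ under unrestricted confounding (Table 1).

**CATE fusion.** Asiaee et al. (2025) reduce pseudo-outcome noise when the trial can learn the discrepancy between the two regressions. We allow that discrepancy to be unlearnable.

**Natural bounds and lower bounds.** The domination in Lemma 2 is the natural bound of Manski (1990); see also Ilse et al. (2021). Zhang and Bareinboim (2017) use it to bound means, whereas we use it to bound variances. Its scalar consequence is a classical inequality for conditional means (Mallows and Richter, 1969). Our lower bounds hide random types in many cells, an idea from Robins and Ritov (1997). Wang et al. (2017) and Mou et al. (2022) obtain related single-source bounds up to constants, and Cytrynbaum (2026) proves limits on covariate balancing.

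*Table 1: Conditions under which a gain is established.*

| Work | Condition on the OBS |
|---|---|
| Chen et al. (2021); Cui et al. (2026) | Bias of the contrast is small or tightly bounded |
| Schuler et al. (2022) | Prognostic model is accurate in the trial |
| Gagnon-Bartsch et al. (2023); Jung and Yang (2026) | Predictions turn out to be useful in the trial |
| Asiaee et al. (2025) | Discrepancy is learnable from the trial |
| This paper | Shared potential-outcome laws; any confounding |

## 2 Background and Setting

A unit has covariates $X$, a treatment $A\in\{0,1\}$, and a square-integrable outcome $Y=Y(A)$. The trial has $n$ i.i.d. units with law $P_R$. The OBS has law $P_O$, and $r_0\triangleq dP_R^X/dP_O^X$ exists. For $S\in\{R,O\}$, let $\mu_S(x,a)\triangleq\mathbb E_S[Y\mid X=x,A=a]$. The targets are $\tau_0\triangleq\mu_R(\cdot,1)-\mu_R(\cdot,0)$ and $\theta_0\triangleq\mathbb E_R\tau_0(X)$.

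**Assumption 1 (Randomization).** In the trial, $A$ is independent of $\{Y(0),Y(1)\}$ given $X$. The probabilities $e_a(x)\triangleq P_R(A=a\mid X=x)$ are known and at least $\underline e>0$.

**Assumption 2 (Shared outcome laws).** For each $a$ and $x$, the law $K_a(\cdot\mid x)$ of $Y(a)$ given $X=x$ is the same in both sources.

Assumption 2 lets the OBS treatment depend on the potential outcomes in any way, and it allows covariate shift. It holds in the simulation designs of Jung and Yang (2026). Both assumptions are in force unless we say otherwise.

Let $Q_a(dy\mid x)\triangleq P_O(A=a,Y\in dy\mid X=x)$, with total mass $\pi_a(x)$. Let $\sigma_a^2(x)$ and $s_a^2(x)$ be the conditional outcome variances in arm $a$ of the trial and of the OBS. Let $g\triangleq\mu_O(\cdot,1)-\mu_O(\cdot,0)$. The efficiency bound (Hahn, 1998) is
$$V^\star\triangleq\mathbb E_Rv^\star(X)+\mathrm{Var}_R\,\tau_0(X),\qquad v^\star\triangleq\sigma_1^2/e_1+\sigma_0^2/e_0 .$$
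For an adjustment function $m(x)$, define
$$h\triangleq\frac{2A-1}{e_A},\qquad Z(m)\triangleq h\{Y-m(X)\},\qquad V(m)\triangleq\mathrm{Var}_RZ(m).$$
Note that $1/h=A-e_0$. The augmented inverse probability weighted (AIPW) score with regression $q$ equals $Z(m)$ for $m=e_0q(\cdot,1)+e_1q(\cdot,0)$. We write $m^\star$ for this function when $q=\mu_R$.

**Lemma 1 (Score identities).** Under Assumption 1 alone, for functions $m$ and $t$ of $X$, we have $\mathbb E_R[Z(m)\mid X]=\tau_0$ and
$$\mathbb E_R[\{Z(m)-t\}^2\mid X]=v^\star+(\tau_0-t)^2+\frac{(m-m^\star)^2}{e_0e_1}.\tag{1}$$

**Lemma 2 (Domination).** Assumption 2 implies $Q_a\le K_a$ as measures, for both $a$. Conversely, every pair $(Q,K)$ with $Q_a\le K_a$ arises from a confounded model that satisfies Assumption 2.

## 3 Fusion for the ATE

Our estimators use a running pilot estimate of the ATE: $t_1\triangleq0$, and $t_i\triangleq(i-1)^{-1}\sum_{j<i}h_jY_j$ for $i\ge2$.

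### 3.1 Matched Estimator and Sharp Constants

In this subsection, $e_0=e_1=1/2$. Trial unit $i$ comes with $k$ *matches* $(A_{ij},Y_{ij})$, drawn independently from $P_O(\cdot\mid X_i)$. The case $k=\infty$ means that $P_O$ is known.

**Definition 1 (Matched fusion estimator).** For $k\ge1$, let $\widehat\theta_k\triangleq n^{-1}\sum_iZ_i$, where
$$Z_i\triangleq h_i\Big[Y_i-\frac1k\sum_{j=1}^k\big\{Y_{ij}-(A_{ij}-\tfrac12)t_i\big\}\Big].$$
For $k=\infty$, the average is replaced by its conditional mean.

For the lower bounds, a *design* may choose $A_i$ using all covariates, all OBS data, earlier trial outcomes, and external randomness. The benchmark $V^\star$ remains that of the 1:1 trial.

**Theorem 1 (Sharp constants).** Let $c_0=\infty$, $c_1=3$, and $c_k=2$ for $2\le k\le\infty$.

(i) (Guarantee.) For $k\ge1$, $\widehat\theta_k$ is unbiased, even without Assumption 2. Under Assumption 2 and $|Y|\le1$,
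$$n\mathrm{Var}(\widehat\theta_k)\le c_kV^\star+\frac{8(2+\log n)}{n}.$$

(ii) (Optimality.) Let $\mathcal M$ contain all pairs $(P_R,P_O)$ that satisfy Assumption 2, with $|Y|\le1$ and $X$ uniform on $[0,1]$ in both sources. For every $k$ and every $c<c_k$,
$$\liminf_{n\to\infty}\ \inf_{\text{design},\,\widehat\theta}\ \sup_{\mathcal M}\big\{n\mathbb E(\widehat\theta-\theta_0)^2-cV^\star\big\}>0 .$$

(iii) (Finite dimension.) Let $X$ be uniform on $d$ points, $k=\infty$, and $0<\eta\le1/4$. For every design and estimator, there is a pair with $|Y|\le1$, constant CATE, and $V^\star\le1+4\eta$ such that
$$n\mathbb E(\widehat\theta-\theta_0)^2\ge\frac{2}{(1-\eta^2)^{-1}+n/(d\eta)+20/(n\eta^2)} .$$

Part (i) needs no OBS overlap, no smoothness, and no density ratio. By part (ii), two records per participant give the same worst-case factor as infinitely many. By part (iii), any fixed improvement on that factor requires a trial whose size is proportional to the number of strata. Exact matches can be relaxed without any regularity of the confounding.

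**Corollary 1.1 (Nearest neighbors).** Let $|Y|\le1$, and let $x\mapsto K_a(\cdot\mid x)$ be $C_L$-Lipschitz from a metric space into the 2-Wasserstein distance. Match each trial unit to its two nearest neighbors in an independent OBS sample of size $N$. Let $\delta_N^2$ be the mean squared distance to the second neighbor. Then the estimator is unbiased, and
$$\{n\mathrm{Var}(\widehat\theta_2)\}^{1/2}\le\{2V^\star+8(2+\log n)/n\}^{1/2}+5C_L\delta_N .$$

**Remark 1 (Size of the gain).** Suppose that oracle adjustment removes a fraction $R^2$ of the unadjusted variance. To first order, two matches then leave at most the fraction $2(1-R^2)$. This is a strict gain when $R^2>1/2$, and a fivefold reduction when $R^2=0.9$. If we set $t_i\equiv0$, the estimator does not use the OBS treatments at all, and the proof gives $n\mathrm{Var}(\widehat\theta_2)\le2V^\star+\theta_0^2$.

### 3.2 Pooled Regression and the Exact Minimax Risk

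We now allow general $e_a(x)$. Define
$$\rho(x)\triangleq\pi_1e_0+\pi_0e_1,\qquad\rho_\ast\triangleq\operatorname*{ess\,inf}_{P_O^X}\rho .$$
Thus $\rho$ is the probability that the trial assigns a treatment different from the observational one. We always have $\underline e\le\rho\le1-\underline e$. In a 1:1 trial, $\rho\equiv1/2$ for every OBS.

**Definition 2 (Pooled regression).** For $t\in\mathbb R$, let
$$L(m,t)\triangleq\mathbb E_R\{Z(m)-t\}^2,\qquad L_O(m,t)\triangleq\mathbb E_O\big[r_0e_A\{Z(m)-t\}^2\big].$$
The pooled regression is the minimizer of $L_O(\cdot,t)$:
$$m_t(x)\triangleq\frac{\mathbb E_O[\{Y-(A-e_0)t\}/e_A\mid X=x]}{\mathbb E_O[1/e_A\mid X=x]} .$$

It fits one function to both OBS arms and does not depend on $r_0$. Note that $L(m,t)=V(m)+(\theta_0-t)^2$.

**Proposition 1 (Pooling inequality).** For square-integrable $m$ and $m'$, let $G\triangleq\mathbb E_O[r_0(2A-1)\{Z(m')-t\}(m-m')]$. Then
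$$L(m',t)\le\frac{L(m,t)-(1-\rho_\ast)L_O(m',t)+2G}{\rho_\ast}.\tag{2}$$
If $m'=m_t$, then $G=0$ for every $m$.

Eq. (2) is tight for each OBS law. To state this, fix a known $P_O$ with nonatomic covariates, $|Y|\le B$, and $0<\pi_1<1$ almost everywhere. Put $w_0\triangleq\pi_1s_1^2/e_1+\pi_0s_0^2/e_0$. We consider two classes $\mathcal P(v)$ of trial laws that satisfy Assumption 2 and $|\theta_0|\le3B$. Trial outcomes need not be bounded.

**(a) Heterogeneous domains.** Here $V^\star\le v$ and $P_R^X\in\mathcal N$. The set $\mathcal N$ is any nonempty set of laws equivalent to $P_O^X$ that is open in the following sense: for each $\nu\in\mathcal N$, it contains all laws whose density relative to $\nu$ is uniformly close enough to $1$. Define
$$W(\nu)\triangleq\min_{t\in\mathbb R}\mathbb E_\nu\Big[w_0+\frac{\pi_0\pi_1}{\rho}(g-t)^2\Big],\qquad W\triangleq\inf_{\nu\in\mathcal N}W(\nu),\qquad\varrho\triangleq\rho_\ast .$$

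**(b) Same domain.** Here $P_R^X=P_O^X$, so the efficiency bound is $\mathbb E_Rv^\star$, and we require $\mathbb E_Rv^\star\le v$. Define $W\triangleq\mathbb E_Ow_0$ and $\varrho\triangleq\operatorname{ess\,inf}\min(\pi_0,\pi_1)$, and assume $\varrho>0$.

**Theorem 2 (Exact minimax risk).** In both cases, for every $v>W$,
$$\lim_{n\to\infty}\ n\,\inf_{\widehat\theta}\ \sup_{\mathcal P(v)}\mathbb E(\widehat\theta-\theta_0)^2=W+\frac{v-W}{\varrho}.$$
The infimum is over all estimators. The limit is attained by the following exactly unbiased estimators, which use neither $v$ nor $\mathcal N$:
$$\text{(a)}\ \ \frac1n\sum_ih_i\{Y_i-m_{t_i}(X_i)\},\qquad\text{(b)}\ \ \mathbb E_Og+\frac1n\sum_ih_i\{Y_i-\mu_O(X_i,A_i)\}.$$

Here $W$ is the part of the variance that the OBS already displays. Confounding inflates the rest by exactly $1/\varrho$. For a 1:1 trial in case (a), the limit is $2v-W$. The estimator in (b) is AIPWF with both weights equal to one, so that estimator is minimax for its own benchmark. In neither case does accepting bias improve the worst-case risk.

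**Remark 2 (Which confounding matters).** In a 1:1 trial,
$$V(m_{\theta_0})=V^\star+\mathbb E_R\Big[\big(\mathbb E_O[(2A-1)\{Y(1)-Y(0)-\theta_0\}\mid X]\big)^2\Big].$$
If individual effects are constant, the pooled regression is therefore fully efficient under any confounding.

**Remark 3 (Why the arms are pooled).** The OBS enters the score of AIPWF, and linear prognostic adjustment, through fixed linear combinations of $\mu_O(\cdot,0)$ and $\mu_O(\cdot,1)$. Such combinations have no universal factor. For each $0<\eta\le1/4$, there is a 1:1 example with $V(m_{\theta_0})=V^\star=8\eta$ in which every $m\in\mathrm{span}\{1,\mu_O(\cdot,0),\mu_O(\cdot,1)\}$ has $V(m)\ge0.4$.

### 3.3 Algorithm and Confidence Intervals

Now the OBS is an independent i.i.d. sample of size $N$, with empirical mean $\mathbb P_{O,N}$. Suppose $|Y|\le B$, and put $\bar B\triangleq2B/\underline e$. Let $\mathcal F$ be a convex class of functions bounded by $B$, over which the minimum below is attained. Its Rademacher complexity is $\mathfrak R_N\triangleq\mathbb E\sup_{m\in\mathcal F}N^{-1}\sum_l\epsilon_lm(X_l)$, with OBS covariates $X_l$ and independent signs $\epsilon_l$. Let $0\le\widehat r\le\bar r$ be a weight function that is fixed or computed from separate data.

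**Algorithm 1 (Pooled fusion).** For $i=1,\dots,n$:

1. Clip $t_i$ to $[-2B,2B]$, and fit $m_i^1\in\arg\min_{m\in\mathcal F}\mathbb P_{O,N}[\widehat r\,e_A\{Z(m)-t_i\}^2]$.
2. Form any other adjustments $m_i^2,\dots,m_i^J$, bounded by $B$, from the OBS and trial units $1,\dots,i-1$. One may be a trial-only regression.
3. Let $Z_i^j\triangleq h_i\{Y_i-m_i^j(X_i)\}$. Let $Z_i$ be their average with weights proportional to $\exp\{-\sum_{l<i}(Z_l^j)^2/(2\bar B^2)\}$.

Return $\widehat\theta\triangleq n^{-1}\sum_iZ_i$ and $\widehat V\triangleq\sum_i(Z_i-\widehat\theta)^2/\{n(n-1)\}$.

**Theorem 3 (Safety and gain).**

(i) Without Assumption 2, $\mathbb E\widehat\theta=\theta_0$, $\mathbb E\widehat V=\mathrm{Var}(\widehat\theta)$, and
$$n\mathrm{Var}(\widehat\theta)\le\min_j\frac1n\sum_i\mathbb EV(m_i^j)+\frac{2\bar B^2\log J}{n}.$$

(ii) Under Assumption 2,
$$\frac1n\sum_i\mathbb EV(m_i^1)\le\frac1{\rho_\ast}\Big\{\inf_{m\in\mathcal F}V(m)+12\bar B\bar r\,\mathfrak R_N+8B\bar B\,\mathbb E_O|\widehat r-r_0|+\frac{\bar B^2(1+\log n)}{n}\Big\}.$$

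Neither $m^\star$ nor any OBS regression has to belong to $\mathcal F$. An error in $\widehat r$ affects only the variance. The $Z_i$ are bounded and have conditional mean $\theta_0$, so the finite-sample intervals of Waudby-Smith and Ramdas (2024) apply to them, with or without Assumption 2.

**Remark 4 (Different populations).** Suppose only that $Q_a\le\Lambda K_a$ for some unknown $\Lambda\ge1$. This holds if the conditional law of $Y(a)$ in the OBS population has density at most $\Lambda$ relative to that in the trial. The same estimators then have leading factors $2\Lambda$ in Thm. 1(i), for $k\ge2$, and $\Lambda/\rho_\ast$ in Thm. 3(ii).

## 4 Fusion for the CATE

### 4.1 Pseudo-Outcome Noise

The DR-learner (Kennedy, 2023) regresses $Z(m)$ on $X$. By Lemma 1, the choice of $m$ changes its noise and leaves its target fixed. Given a pilot CATE estimate $t(x)$, the two OBS arms can be combined more accurately than for the ATE.

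**Definition 3 (CATE adjustment).** Let
$$S\triangleq\pi_1^2e_0+\pi_0^2e_1,\qquad\lambda\triangleq\frac{\pi_1^2e_0}{S},\qquad\gamma\triangleq\frac{\pi_0\pi_1}{S},\qquad w(t)\triangleq w_0+\gamma(g-t)^2,$$
$$\widetilde m_t\triangleq\lambda\{\mu_O(\cdot,1)-e_1t\}+(1-\lambda)\{\mu_O(\cdot,0)+e_0t\}.$$

**Proposition 2 (Pointwise guarantee).** At every $x$,
$$\mathrm{Var}_R\{Z(\widetilde m_t)\mid X=x\}^{1/2}\le\big[v^\star+\gamma\{v^\star-w(\tau_0)\}\big]^{1/2}+\frac{|t-\tau_0|}{\sqrt{e_0e_1}} .$$

In a 1:1 trial, $1+\gamma=1/(\pi_0^2+\pi_1^2)\le2$. The loss is largest under perfect OBS overlap, and it vanishes where the OBS treatment is deterministic.

### 4.2 Linear Sieves: Exact Risk

Fix $P_O$ as in Sec. 3.2, with $\pi_1$ bounded away from $0$ and $1$, and fix a known $\nu\ll P_O^X$. Let $\zeta:\mathcal X\to\mathbb R^p$ be bounded, with $\Gamma_R\triangleq\mathbb E_\nu\zeta\zeta^\top$ invertible. Let $\tau_c$ and $v$ be bounded functions with $\inf_x\{v-w(\tau_c)\}>0$. Let $\mathcal P_\delta$ contain the trial laws that satisfy Assumption 2 with $P_R^X=\nu$, $v^\star\le v$ pointwise, and $\tau_0=\tau_c+\zeta^\top\beta$ for some $\|\beta\|\le\delta$.

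**Theorem 4 (Local minimax CATE risk).** Let $\Sigma\triangleq v+\gamma\{v-w(\tau_c)\}$. Then
$$\lim_{\delta\to0}\ \liminf_{n\to\infty}\ n\,\inf_{\widehat\tau}\sup_{\mathcal P_\delta}\mathbb E\|\widehat\tau-\tau_0\|_{L^2(\nu)}^2=\operatorname{tr}\big[\Gamma_R\{\mathbb E_\nu(\zeta\zeta^\top/\Sigma)\}^{-1}\big].$$
The same holds with $\limsup$ in place of $\liminf$.

Unrestricted confounding thus has exactly the effect of replacing the oracle noise level $v$ by $\Sigma$.

## 5 Conclusion

An OBS that shares the trial's potential-outcome laws brings a 1:1 trial within a factor two of the efficiency bound, however the OBS is confounded. Two matches per participant achieve this, and nothing improves on it (Thm. 1). The guarantee extends to regression over convex classes (Thm. 3), and its exact form for a given OBS law is known for the ATE and for sieve CATE models (Thms. 2 and 4). The exact formulas treat $P_O$ as known. The lower bounds concern regressions too complex for the trial to learn. When the trial can learn them, Algorithm 1 inherits the better trial-only variance.

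## References

- P. M. Aronow and J. A. Middleton (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. *J. Causal Inference* 1.
- A. Asiaee, C. Di Gravio, C. Beck, Y. Mei, S. Pal, and J. D. Huling (2025). Improving precision of RCT-based CATE estimation using data borrowing with double calibration. arXiv:2306.17478.
- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games.* Cambridge University Press.
- S. Chen, B. Zhang, and T. Ye (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.
- B. Cui, Y. Yang, and F. Yang (2026). When does observational data help? Power and sample size calculation for combining randomized trials and observational studies. arXiv:2612.25961.
- M. Cytrynbaum (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.
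- J. A. Gagnon-Bartsch et al. (2023). Precise unbiased estimation in randomized experiments using auxiliary observational data. *J. Causal Inference* 11.
- R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.
- J. Hahn (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.
- M. Ilse, P. Forré, M. Welling, and J. M. Mooij (2021). Combining interventional and observational data using causal reductions. arXiv:2103.04786.
- Y. Jung and S. Yang (2026). Prediction-powered data fusion for treatment effect estimation. arXiv:2610.12332.
- E. H. Kennedy (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Statist.* 17.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces.* Springer.
- C. L. Mallows and D. Richter (1969). Inequalities of Chebyshev type involving conditional expectations. *Ann. Math. Statist.* 40.
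- C. F. Manski (1990). Nonparametric bounds on treatment effects. *Amer. Econ. Rev.* 80.
- W. Mou, M. J. Wainwright, and P. L. Bartlett (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.
- J. M. Robins and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- D. B. Rubin and M. J. van der Laan (2008). Empirical efficiency maximization. *Int. J. Biostat.* 4.
- A. Schuler, D. Walsh, D. Hall, J. Walsh, and C. Fisher (2022). Increasing the efficiency of randomized trial estimates via linear adjustment for a prognostic score. *Int. J. Biostat.* 18.
- H. L. Van Trees (1968). *Detection, Estimation, and Modulation Theory, Part I.* Wiley.
- Y.-X. Wang, A. Agarwal, and M. Dudík (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML.*
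- I. Waudby-Smith and A. Ramdas (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86.
- P. Wu, S. Luo, and Z. Geng (2025). On the comparative analysis of average treatment effects estimation via data combination. *J. Amer. Statist. Assoc.*
- J. Zhang and E. Bareinboim (2017). Transfer learning in multi-armed bandits: A causal approach. *IJCAI.*

## Appendix A: Proofs

### A.1 Identities and Upper Bounds

**Lemma 1.** We have $\mu_R(\cdot,a)=m^\star+(a-e_0)\tau_0$ and $h(A-e_0)=1$. Hence
$$Z(m)-t=h\{Y-\mu_R(X,A)\}+(\tau_0-t)+h(m^\star-m).$$
The three terms are orthogonal given $X$. Now use $\mathbb E_R[h\mid X]=0$ and $\mathbb E_R[h^2\mid X]=1/(e_0e_1)$. ∎

**Lemma 2.** For every set $E$, $P_O(A=a,Y(a)\in E\mid x)\le K_a(E\mid x)$. Conversely, given $x$, draw $(A,Y(A))$ from $P_O$. For $a=1-A$, draw $Y(a)$ from $(K_a-Q_a)/(1-\pi_a)$. Each $Y(a)$ then has law $K_a$. ∎

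**Sequential scores.** Suppose each $Z_i$ has conditional mean $\theta_0$ given the past, and $t_i$ is determined by the past. The variables $Z_i-\theta_0$ are then uncorrelated. So the average $\widehat\theta$ of the $Z_i$ is unbiased, and
$$n\mathrm{Var}(\widehat\theta)=\frac1n\sum_i\mathbb E(Z_i-\theta_0)^2=\frac1n\sum_i\big\{\mathbb E(Z_i-t_i)^2-\mathbb E(t_i-\theta_0)^2\big\}.\tag{3}$$
This applies to all our sequential estimators, because the adjustment for unit $i$ is independent of $(A_i,Y_i)$ given $X_i$ and the past. An independent OBS sample is counted as part of the past.

**Thm. 1(i).** Fix $x$ and $t$, and let $\widetilde Y\triangleq Y-(A-\frac12)t$. Let $F_R$ and $F_O$ be its conditional laws in the trial and the OBS. By Lemma 2, $F_R=\frac12F_O+\frac12C$ for a probability law $C$. Let $\varsigma^2$ and $s^2$ be the variances of $F_R$ and $F_O$, and let $b$ be the difference of their means. The law of total variance gives
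$$\varsigma^2=b^2+\tfrac12s^2+\tfrac12\mathrm{Var}(C)\ge b^2+\tfrac12s^2.\tag{4}$$
Since $Z(m)-t=h(\widetilde Y-m)$ and $h^2=4$, minimizing Eq. (1) over $m$ gives $4\varsigma^2=v^\star+(\tau_0-t)^2$. The matches are independent of the trial unit given $x$, so
$$\mathbb E[(Z_i-t)^2\mid X_i=x,t_i=t]=4\Big(\varsigma^2+b^2+\frac{s^2}{k}\Big)\le4\varsigma^2\{1+\max(1,2/k)\}=c_k\{v^\star+(\tau_0-t)^2\}.$$
Averaging over $x$ gives $c_k\{V^\star+(\theta_0-t)^2\}$. By Eq. (3),
$$n\mathrm{Var}(\widehat\theta_k)\le c_kV^\star+\frac{c_k-1}{n}\sum_i\mathbb E(t_i-\theta_0)^2 .$$
Since $|hY|\le2$, the sum is at most $4+\sum_{i=2}^n4/(i-1)\le4(2+\log n)$. ∎

**Cor. 1.1.** Condition on $t_i=t$, on $X_i=x$, and on the OBS covariates. Let the two neighbors $x_1,x_2$ lie within distance $\delta$ of $x$. The map $x\mapsto F_R$ is $C_L$-Lipschitz in the 2-Wasserstein distance. Hence its mean $m^\star$ and standard deviation $\varsigma$ are $C_L$-Lipschitz.

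Center each of the three outcomes at the value of $m^\star$ at its own covariate. This changes $\widetilde Y-\frac12(\widetilde Y_1+\widetilde Y_2)$ by at most $C_L\delta$. By Eq. (4), the centered variable has second moment
$$\varsigma(x)^2+\tfrac14\{b(x_1)+b(x_2)\}^2+\tfrac14\{s(x_1)^2+s(x_2)^2\}\le\varsigma(x)^2+\tfrac12\sum_{j}\varsigma(x_j)^2\le2\{\varsigma(x)+C_L\delta\}^2 .$$
Minkowski's inequality now gives
$$\|Z_i-t_i\|_2\le\{2V^\star+2\mathbb E(t_i-\theta_0)^2\}^{1/2}+2(1+\sqrt2)C_L\delta_N.$$
Apply Minkowski's inequality again over $i$, and use Eq. (3). ∎

**Prop. 1.** Split $P_R=P_1+P_2$, where
$$P_1\triangleq P_R^X(dx)\,e_aQ_a(dy\mid x),\qquad P_2\triangleq P_R^X(dx)\,e_a(K_a-Q_a)(dy\mid x).$$
Both measures are nonnegative by Lemma 2, and $dP_1=r_0e_A\,dP_O$. For every function $f(x)$,
$$\int(hf)^2dP_1=\mathbb E_R\frac{\rho f^2}{e_0e_1},\qquad\int(hf)^2dP_2=\mathbb E_R\frac{(1-\rho)f^2}{e_0e_1}.\tag{5}$$
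Let $U\triangleq Z(m')-t$ and $D\triangleq h(m-m')$. Then $Z(m)-t=U-D$, $G=\int UD\,dP_1$, and $L_O(m',t)=\int U^2dP_1$. By Eq. (5),
$$L(m,t)+2G=L_O(m',t)+\int D^2dP_1+\int(U-D)^2dP_2\ge L_O(m',t)+\int\Big\{\frac{\rho_\ast}{1-\rho_\ast}D^2+(U-D)^2\Big\}dP_2 .$$
The minimum of the last integrand over $D$ is $\rho_\ast U^2$. Also, $\int U^2dP_2=L(m',t)-L_O(m',t)$. Rearranging gives Eq. (2). Finally, $\mathbb E_O[(2A-1)\{Z(m_t)-t\}\mid X]=0$ by Def. 2, so $G=0$ when $m'=m_t$. ∎

**Thm. 2, upper bounds.** (a) At each $x$, $m_t$ is the weighted mean of the two values $\mu_O(x,a)-(a-e_0)t$, with weights $\pi_a/e_a$. These values differ by $g-t$. With $\nu=P_R^X$, it follows that
$$L_O(m_t,t)=\mathbb E_\nu[w_0+\pi_0\pi_1(g-t)^2/\rho]\ge W.$$
Prop. 1 with $m=m^\star$ then gives
$$V(m_t)\le L(m_t,t)\le W+\frac{v-W+(\theta_0-t)^2}{\rho_\ast}.$$
At $t=0$ we have $|m_t|\le B$, so this display also bounds $\mathrm{Var}_R(hY)$ uniformly over $\mathcal P(v)$. Hence $\sum_i\mathbb E(t_i-\theta_0)^2=O(\log n)$ uniformly, and Eq. (3) completes the proof.

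(b) Let $b_a\triangleq\mu_R(\cdot,a)-\mu_O(\cdot,a)$. Apply the law of total variance to $K_a=Q_a+(K_a-Q_a)$:
$$\sigma_a^2\ge\pi_as_a^2+\frac{\pi_a}{1-\pi_a}b_a^2,\tag{6}$$
with equality when $K_a-Q_a$ is supported on one point. Thus $\sigma_a^2+b_a^2\le\pi_as_a^2+(\sigma_a^2-\pi_as_a^2)/\varrho$. The estimator is unbiased, and $n$ times its variance is at most $\sum_a\mathbb E[(\sigma_a^2+b_a^2)/e_a]\le W+(v-W)/\varrho$. ∎

**Remark 2.** By Assumption 2, $m^\star=\frac12\mathbb E_O[Y(0)+Y(1)\mid X]$. Hence $m_t-m^\star=\mathbb E_O[(A-\frac12)\{Y(1)-Y(0)-t\}\mid X]$. Apply Eq. (1). ∎

**Remark 3.** Let $X=(x_1,x_2,a)$ be uniform on $\{\pm1\}^2\times\{0,1\}$. Let $Y(0)=Y(1)=x_1+\xi$, where $\xi$ is independent of $X$, equals $1$ and $-1$ with probability $\eta$ each, and is otherwise $0$. In the OBS, set $A=a$ if $\xi=x_2$, and $A=1-a$ otherwise.

Then $\theta_0=0$, $V^\star=8\eta$, and $m_{\theta_0}=m^\star=x_1$. With $\eta'=\eta/(1-\eta)\le1/3$, we have $\mu_O(X,a)=x_1+x_2$ and $\mu_O(X,1-a)=x_1-\eta'x_2$. Take $m=c+l_0\mu_O(\cdot,0)+l_1\mu_O(\cdot,1)$ and put $l=l_0+l_1$. Then
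$$\mathbb E(m-m^\star)^2\ge(l-1)^2+\tfrac12\sum_a(l_a-\eta'l_{1-a})^2\ge(l-1)^2+l^2/9\ge1/10 .$$
By Eq. (1), $V(m)\ge0.4$. ∎

**Thm. 3.** (i) Both unbiasedness claims follow because the $Z_i$ are uncorrelated with common mean $\theta_0$. We use the standard exponential-weights argument (Cesa-Bianchi and Lugosi, 2006). The function $z\mapsto\exp\{-z^2/(2\bar B^2)\}$ is concave on $[-\bar B,\bar B]$. So step $i$ multiplies the total weight by at most $\exp\{-Z_i^2/(2\bar B^2)\}$. The total starts at $J$ and ends above each individual weight. Hence
$$\sum_iZ_i^2\le\min_j\sum_i(Z_i^j)^2+2\bar B^2\log J.$$
Take expectations, subtract $n\theta_0^2$, and use Eq. (3).

(ii) Fix $m\in\mathcal F$ and condition on $t_i$, which is independent of the OBS. For $m'\in\mathcal F$, let $f_{m'}\triangleq(2A-1)\{Z(m')-t_i\}(m-m')$. Then $|f_{m'}|\le4B\bar B$, and $f_{m'}$ is $3\bar B$-Lipschitz in the value $m'(X)$. Since $\mathcal F$ is convex, first-order optimality gives $\mathbb P_{O,N}(\widehat rf_{m_i^1})\le0$. Therefore $G=\mathbb E_O(r_0f_{m_i^1})$ satisfies
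$$\mathbb EG\le4B\bar B\,\mathbb E_O|\widehat r-r_0|+\mathbb E\sup_{m'\in\mathcal F}(\mathbb E_O-\mathbb P_{O,N})(\widehat rf_{m'})\le4B\bar B\,\mathbb E_O|\widehat r-r_0|+6\bar B\bar r\,\mathfrak R_N .$$
The last step uses symmetrization, which costs a factor $2$, and contraction, which costs the Lipschitz constant $3\bar B\bar r$ (Ledoux and Talagrand, 1991). By Prop. 1, $V(m_i^1)\le\{V(m)+(t_i-\theta_0)^2+2G\}/\rho_\ast$. Finally, $\mathbb E(t_i-\theta_0)^2\le\bar B^2/i$. ∎

**Remark 4.** In the proof of Thm. 1(i), the mixture weight of $F_O$ becomes $\omega=1/(2\Lambda)$. Eq. (4) becomes $\varsigma^2\ge\omega s^2+\omega b^2/(1-\omega)$. For $k\ge2$, this gives $\varsigma^2+b^2+s^2/k\le\varsigma^2/\omega$. In the proof of Prop. 1, replace $Q_a$ by $Q_a/\Lambda$. This divides $\rho$, $L_O$, and $G$ by $\Lambda$. ∎

**Prop. 2.** Suppose $0<\pi_1<1$, and let $\alpha_a\triangleq\pi_a/\{(1-\pi_a)e_a\}$. Then
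$$\alpha_0+\alpha_1=\frac1{\gamma e_0e_1},\qquad\frac{\alpha_1}{\alpha_0+\alpha_1}=\lambda,\qquad\frac{\alpha_0\alpha_1}{\alpha_0+\alpha_1}=\gamma.$$
Since $b_1-b_0=\tau_0-g$, Eq. (6) gives
$$v^\star\ge w_0+\alpha_1b_1^2+\alpha_0b_0^2=w(\tau_0)+\frac{\{\lambda b_1+(1-\lambda)b_0\}^2}{\gamma e_0e_1}.\tag{7}$$
The quantity in braces equals $m^\star-\widetilde m_{\tau_0}$. So Eq. (1) proves the claim for $t=\tau_0$. If instead $\pi_a=1$ for some $a$, then $K_a=Q_a$ and $\widetilde m_{\tau_0}=m^\star$, and the claim for $t=\tau_0$ again holds.

For general $t$, we have $|\widetilde m_t-\widetilde m_{\tau_0}|\le|t-\tau_0|$. By Eq. (1), the conditional standard deviation of $Z(m)$ is $(e_0e_1)^{-1/2}$-Lipschitz in $m$. ∎

### A.2 Lower Bounds

**The van Trees inequality** (Van Trees, 1968; Gill and Levit, 1995). Give the coordinates of $\beta\in[-\beta_0,\beta_0]^p$ independent cosine-squared priors. Each has Fisher information less than $10/\beta_0^2$. If a regular experiment has Fisher information at most $\mathcal I$ for all $\beta$, then every estimator satisfies
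$$\mathbb E(\widehat\beta-\beta)(\widehat\beta-\beta)^\top\succeq(\mathcal I+10\beta_0^{-2}I_p)^{-1}.\tag{8}$$
Each likelihood to which we apply this is a product of factors that are affine in $\beta$ and bounded away from zero, so it is regular. Under an adaptive design, the assignment factors do not involve $\beta$. The outcome scores are martingale differences, so their informations add.

**Thm. 1(iii), and Thm. 1(ii) for $k\ne1$.** Give each of $d$ equally likely cells an independent uniform sign $s$. For $\phi\in\{\frac12,1\}$ and $|\beta|\le\eta$, let
$$K_a(\{0\})=1-\phi,\qquad K_a(\{y\})=\frac\phi2\big[1+y\{(1-2\eta)s+(2a-1)\beta\}\big],\quad y=\pm1 .$$
Then $\tau_0\equiv2\phi\beta$ and $V^\star=4\phi-4\phi^2\{(1-2\eta)^2+\beta^2\}$.

Condition on the trial covariates, and reveal the sign of every cell that contains two or more units. Let $n'$ be the number of units in those cells, so $\mathbb En'\le n^2/d$. In either arm, such a unit has information at most $\phi/\{1-(1-\eta)^2\}\le\phi/\eta$. For any other unit, the sign integrates out, and the information is at most $\phi/(1-\eta^2)$. By Eq. (8) and Jensen's inequality, $n$ times the Bayes risk for $\theta_0$ is at least
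$$\frac{4\phi}{(1-\eta^2)^{-1}+n/(d\eta)+10/(\phi n\eta^2)} .$$

For $\phi=\frac12$, let the OBS have $\pi_1=\frac12$ and $Y\equiv0$. This law satisfies $Q_a\le K_a$ for all signs and all $\beta$, and it reveals nothing about them. Since $V^\star\le1+4\eta$, part (iii) follows. Taking the cells to be intervals of $[0,1]$, with $d\to\infty$ and $\eta$ small, proves part (ii) for $k\ge2$.

For $k=0$, take $\phi=1$. Then $V^\star\le16\eta$, while the bound tends to $4(1-\eta^2)$. ∎

The remaining bounds use the following reduction.

**Lemma 3 (Hidden types).** Let $\nu$ be nonatomic, let $\beta$ have a prior, and let $\nu_\beta\le2\nu$ be covariate laws. Suppose there are finitely many types, with fixed probabilities. Given $x$ and $\beta$, each type specifies a law for a unit's potential outcomes and matches, and all outcomes are uniformly bounded.

Split $\mathcal X$ into $d$ cells of $\nu$-mass $1/d$, and give each *cell* an independent type. Call the resulting random law $P^{\beta}$. Let $\bar P^\beta$ be the law under which each *unit* has an independent type.

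Suppose that $P^\beta\in\mathcal P$ with probability tending to one as $d\to\infty$. Then, for each $n$ and each design, the minimax risk for $\theta_0$ over $\mathcal P$ is at least the Bayes risk for $\theta_0(\bar P^\beta)$ under $\bar P^\beta$. The same holds for $\tau_0$ if it does not depend on the types.

*Proof.* The targets of these laws are bounded. So we may clip the estimator and assume that the loss is bounded. With probability at least $1-n^2/d$, the units occupy distinct cells, and then their types are independent. Hence the two joint laws of $\beta$ and the data are within total variation distance $n^2/d$. Given $\beta$, the difference $\theta_0(P^\beta)-\theta_0(\bar P^\beta)$ is a sum of $d$ independent centered terms of size $O(1/d)$. Bound the supremum over $\mathcal P$ below by the prior average over the event $P^\beta\in\mathcal P$, and let $d\to\infty$. ∎

**Thm. 1(ii) for $k=1$.** Fix an integer $M\ge3$ and $\varepsilon\in(0,1)$. In every type, the OBS treatment is a fair coin independent of the OBS outcome.

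With probability $1-\varepsilon$, a cell is *regular*. It has a level $\ell$ uniform on $\{1,\dots,M\}$, its OBS outcome is $\ell\pm1$ with equal probabilities, and
$$K_a=\tfrac14\delta_{\ell-1}+\tfrac12\delta_\ell+\tfrac14\delta_{\ell+1}.$$
For a regular unit, let $H_y$ be the law of $Y(a)$ given that its match has outcome $y$. Let $\bar y$ be the mean of $H_y$, and let $\sigma^2\triangleq\mathbb E\,\mathrm{Var}(H_y)$. Each $H_y$ is supported on $[y-2,y+2]$. For $2\le y\le M-1$, the level is $y\pm1$ with equal probabilities, so $\mathrm{Var}(H_y)=3/2$. Thus $\sigma^2\ge\frac32(1-2/M)$.

With probability $\varepsilon$, a cell is *free*. Its OBS outcome is a constant $y$, drawn from the marginal law of a regular match. For $|\beta|\le\varepsilon/8$, its trial laws are
$$K_a(dz)=\tfrac12\delta_y(dz)+\tfrac12\{1+(2\beta/\varepsilon)(2a-1)(z-\bar y)\}H_y(dz).$$

All types satisfy $Q_a\le K_a$. The quantity $v^\star+\tau_0^2$ equals $2$ in regular cells. In free cells it is at most $4\mathbb E(Y-y)^2\le16$. So $V^\star\le2+17\varepsilon$ with probability tending to one as $d\to\infty$.

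Under $\bar P^\beta$, the law of the match does not involve $\beta$. Given the match outcome $y$, the law of $Y(a)$ is
$$\tfrac\varepsilon2\delta_y(dz)+\{1-\tfrac\varepsilon2+\beta(2a-1)(z-\bar y)\}H_y(dz).$$
Hence $\theta_0(\bar P^\beta)=2\sigma^2\beta$, and the information is at most $n\sigma^2/(1-\varepsilon)$ under any design. By Lemma 3 and Eq. (8), $n$ times the minimax risk over $\{V^\star\le2+17\varepsilon\}$ has limit inferior at least
$$4\sigma^2(1-\varepsilon)\ge6(1-2/M)(1-\varepsilon).$$
For $c<3$, this exceeds $c(2+17\varepsilon)$ when $M$ is large and $\varepsilon$ is small. Dividing all outcomes by $M+1$ puts these laws in $\mathcal M$. ∎

**A construction for a given OBS law.** Given bounded functions $q_a$ and $c_a$, define, for $s=\pm1$,
$$K_a^s\triangleq Q_a+(1-\pi_a)\delta_{q_a+sc_a},\qquad\bar K_a\triangleq\tfrac12(K_a^++K_a^-).$$
These kernels lie on the boundary of the constraint $Q_a\le K_a$, so we first move them inside. With $F_a\triangleq Q_a/\pi_a$ and $0<\varepsilon<1/2$, let
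$$K_a^{s,\varepsilon}\triangleq(1-2\varepsilon)K_a^s+\varepsilon\bar K_a+\varepsilon F_a .$$
Their average over $s$ is $\bar K_a^\varepsilon=(1-\varepsilon)\bar K_a+\varepsilon F_a$. It is a mixture of $F_a$ and $R_a\triangleq\frac12(\delta_{q_a+c_a}+\delta_{q_a-c_a})$. Therefore
$$K_a^{s,\varepsilon}-Q_a\ge\varepsilon(1-\pi_a)(R_a+F_a)\ge\varepsilon(1-\pi_a)\bar K_a^\varepsilon .$$
Let $\bar\mu_a$, $\bar\tau$, and $\bar v$ be the arm means, the CATE, and the function $v^\star$ of $\bar K^\varepsilon$. Let $\xi\triangleq h(y-\bar\mu_a)$, which is bounded on the support. For a function $u(x)$ with $|u\xi|\le\varepsilon(1-\pi_a)$, the kernels
$$K_a^{s,\varepsilon}+u\,\xi\,\bar K_a^\varepsilon\tag{9}$$
are probability kernels that dominate $Q_a$. The added term shifts the CATE by $u\bar v$. The average of Eq. (9) over $s$ is $(1+u\xi)\bar K_a^\varepsilon$. We use the two signs as equally likely types in Lemma 3.

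**Thm. 2, lower bounds.** *Step 1: choice of $q_a$ and $c_a$.* Fix a small $\kappa>0$.

In case (a), take $\nu\in\mathcal N$ with $W(\nu)<v-\kappa$. Let $t^\circ$ attain $W(\nu)$. It is a weighted mean of $g$, so $|t^\circ|\le2B$. Put
$$m^\circ=m_{t^\circ},\qquad q_a=m^\circ+(a-e_0)t^\circ,\qquad c_0=c_1=c,$$
where $c$ is a constant multiple of the indicator of $\{\rho\le\varrho+\kappa\}$. Let $U\triangleq Z(m^\circ)-t^\circ=h(Y-q_A)$, and use the measures $P_1$ and $P_2$ from the proof of Prop. 1. The normal equations for $(m^\circ,t^\circ)$ say that $U$ is $P_1$-orthogonal to constants and to every $hf(X)$. On $P_2$, we have $U=hsc$.

For any sign pattern $s(x)$, Eq. (5) gives
$$V^\star\le L\{m^\circ+s(1-\rho)c,\,t^\circ\}=W(\nu)+\mathbb E_\nu\frac{\{\rho(1-\rho)^2+(1-\rho)\rho^2\}c^2}{e_0e_1}=W(\nu)+\mathbb E_\nu\frac{\rho(1-\rho)c^2}{e_0e_1}.$$
Scale $c$ so that the right side equals $v-\kappa$.

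Under $\bar K$, the signs cancel, so $U$ is orthogonal to constants and to every $hf(X)$ under the whole trial law. Thus $(m^\circ,t^\circ)$ minimizes $L$ for that law. Its ATE is $t^\circ$, and its efficiency bound is
$$\bar V\triangleq W(\nu)+\mathbb E_\nu\frac{(1-\rho)c^2}{e_0e_1}\ge W(\nu)+\frac{v-\kappa-W(\nu)}{\varrho+\kappa}.\tag{10}$$

In case (b), let $\nu=P_O^X$, write $W(\nu)$ for $W$, and put $q_a=\mu_O(\cdot,a)$. Choose an arm $a$ for which $\{\pi_a\le\varrho+\kappa\}$ has positive mass. Let $c_a$ be a multiple of the indicator of this set, and let $c_{1-a}=0$. For every sign pattern,
$$\mathbb Ev^\star=W+\mathbb E[\pi_a(1-\pi_a)c_a^2/e_a],$$
which we scale to equal $v-\kappa$. Under $\bar K$, the ATE is $\mathbb Eg\in[-2B,2B]$, and $\bar V\triangleq\mathbb Ev^\star=W+\mathbb E[(1-\pi_a)c_a^2/e_a]$. So the inequality in Eq. (10) holds again.

*Step 2: perturbation.* Let $H\triangleq\{\min_a\pi_a\ge\varepsilon\}$. Let $\psi\triangleq\bar\tau-\mathbb E_\nu\bar\tau$ in case (a), and $\psi\triangleq0$ in case (b). For $|\beta|\le\beta_0$, use the covariate law $(1+\beta\psi)\nu$ and the kernels (9) with $u=\beta\mathbf 1_H/(1+\beta\psi)$. For $\beta_0$ small, these kernels are valid, and in case (a) the covariate law belongs to $\mathcal N$.

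These laws are within total variation distance $O(\varepsilon+\beta_0)$ of those in Step 1, uniformly in the signs. Each variance budget is at most the expectation of a bounded squared residual whose mean in Step 1 is $v-\kappa$. In case (a) this residual is the integrand of $L$ above. In case (b) it is $h^2\{Y-\mu_R(X,A)\}^2$, with $\mu_R$ taken from Step 1. So the budget $v$ is respected when $\varepsilon$ and $\beta_0$ are small. The ATE of $\bar P^\beta$ is at most $2B+O(\varepsilon+\beta_0)$ in absolute value. Hence $P^\beta\in\mathcal P(v)$ with probability tending to one as $d\to\infty$.

*Step 3: the Bayes risk.* The law $\bar P^\beta$ has density $1+\beta(\psi+\mathbf 1_H\xi)$ relative to $\bar P^0$. Let
$$I_\varepsilon\triangleq\mathbb E_{\bar P^0}(\psi+\mathbf 1_H\xi)^2=\mathbb E_\nu(\psi^2+\mathbf 1_H\bar v).$$
Since the ATE equals $\mathbb E(hY)$, we get $\theta_0(\bar P^\beta)=\theta_0(\bar P^0)+\beta I_\varepsilon$. The information is at most $nI_\varepsilon\{1+O(\beta_0)\}$. By Lemma 3 and Eq. (8), $n$ times the minimax risk has limit inferior at least $I_\varepsilon/\{1+O(\beta_0)\}$.

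Let $\beta_0\to0$ and then $\varepsilon\to0$. Since $0<\pi_1<1$ almost everywhere, bounded convergence gives $I_\varepsilon\to\bar V$. Finally, let $\kappa\to0$ and $W(\nu)\to W$ in Eq. (10). ∎

**Thm. 4.** *Upper bound.* Let $\mathcal I\triangleq\mathbb E_\nu(\zeta\zeta^\top/\Sigma)$, and let $\widehat\tau\triangleq\tau_c+\zeta^\top\widehat\beta$, where $\widehat\beta$ is the trial average of
$$\mathcal I^{-1}\zeta\,\{Z(\widetilde m_{\tau_c})-\tau_c\}/\Sigma .$$
By Lemma 1, $\widehat\beta$ is unbiased for $\beta$. By Prop. 2, $\mathbb E_R[\{Z(\widetilde m_{\tau_c})-\tau_c\}^2\mid X]\le\Sigma+O(\delta)$ uniformly over $\mathcal P_\delta$. Since $\Sigma$ is bounded below, $n\mathrm{Cov}(\widehat\beta)\preceq\{1+O(\delta)\}\mathcal I^{-1}$. The risk is $\operatorname{tr}\{\Gamma_R\mathrm{Cov}(\widehat\beta)\}$, which gives the upper bound.

*Lower bound.* Fix a small $\kappa>0$, and then a small $\varepsilon>0$. Let
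$$t\triangleq\frac{\tau_c-\varepsilon g}{1-\varepsilon},\qquad z\triangleq[\gamma e_0e_1\{v-\kappa-w(t)\}]^{1/2}.$$
In the construction above, take
$$q_1=\mu_O(\cdot,1)+\frac{(1-\lambda)(t-g)}{1-\pi_1},\qquad q_0=\mu_O(\cdot,0)-\frac{\lambda(t-g)}{1-\pi_0},\qquad c_a=\frac{z}{1-\pi_a}.$$
Under $K^s$, we have $b_1-b_0=t-g$ and $\lambda b_1+(1-\lambda)b_0=sz$. So the CATE is $t$ for both signs. Eq. (7) holds with equality, which gives $v^\star=v-\kappa$. Averaging over $s$ adds $z^2$ to the variance in each arm. Hence, uniformly in $x$,
$$\bar v=v-\kappa+\frac{z^2}{e_0e_1}+O(\varepsilon)=\Sigma+O(\kappa+\varepsilon).$$

Under $K^{s,\varepsilon}$, the CATE is $(1-\varepsilon)t+\varepsilon g=\tau_c$. Take $u=\zeta^\top\beta/\bar v$ in Eq. (9), with $\beta\in[-\beta_0,\beta_0]^p$. The CATE becomes exactly $\tau_c+\zeta^\top\beta$ for both signs. For $\varepsilon$ and $\beta_0$ small, $v^\star\le v$, so every sign pattern gives a law in $\mathcal P_\delta$.

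The information under $\bar P^\beta$ is at most $n\{1+O(\beta_0)\}\mathbb E_\nu(\zeta\zeta^\top/\bar v)$. Projecting $\widehat\tau-\tau_c$ onto the span of $\zeta$ does not increase the loss, so we may take the loss to be $(\widehat\beta-\beta)^\top\Gamma_R(\widehat\beta-\beta)$. Apply Lemma 3 and Eq. (8), and let $n\to\infty$. Then let $\beta_0$, $\varepsilon$, and $\kappa$ tend to zero, in that order. ∎
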